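# Convergence of the Tapia Indicators for Subanalytic Monotone Complementarity Problems without Strict Complementarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** El-Bakry, Tapia and Zhang gave conditions under which the Tapia indicators tend to 0 or 1 in primal-dual interior-point methods for linear programming. Later work covers linear complementarity problems, where the limit 1/2 also occurs. We determine the limits for nonlinear problems whose defining map is locally Lipschitz, subanalytic, and monotone or $P_*(\kappa)$. Suppose that the iterates stay in a bounded, wide neighborhood of the central path, that the steps in the free variables are bounded, and that the infeasibility is at most proportional to the gap. If the gap and the centering parameter tend to zero, then the $i$th indicator converges to $1-q_i$. Here $q_i$ is a rational number determined by the problem, namely the exact order of the $i$th variable as a power of the gap. Strict complementarity, uniqueness, error bounds and second-order conditions are not assumed. The result fails for $C^\infty$ maps. For feasible, centered iterates with geometrically decreasing gap, we also bound the number of iterations at which the indicators are misleading in linear programming, and give a componentwise analogue for polynomial maps.

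**Key words.** Interior-point methods, Tapia indicators, Zero variables, Degenerate complementarity problems

**AMS subject classifications.** 90C33, 90C51, 65K05

## 1. Introduction

This paper examines what one Newton step of a primal-dual interior-point method reveals about the zero variables of a solution. Our setting is the mixed complementarity problem

$$
F(x,\lambda)=(y,0),\qquad XYe=0,\qquad (x,y)\ge 0, \tag{1.1}
$$

where $x,y\in\mathbf R^n$, $\lambda\in\mathbf R^m$ with $m\ge0$, $X=\operatorname{diag}(x)$, $Y=\operatorname{diag}(y)$ and $e=(1,\dots,1)^T$. We write $z=(x,\lambda)$ and $w=(x,y,\lambda)$. The *gap* and the *residual* at $w$ are

$$
g=x^Ty,\qquad r=(y,0)-F(z).
$$

Unmarked norms are Euclidean.

Throughout, $F$ is locally Lipschitz on an open set containing $\mathcal C=\mathbf R^n_+\times\mathbf R^m$. It also satisfies, for some $\kappa\ge0$, the nonlinear form of the $P_*(\kappa)$ condition of Kojima, Megiddo, Noma and Yoshise [13]:

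$$
\Phi\big(z-\bar z,\;F(z)-F(\bar z)\big)\ge0\quad\text{for all } z,\bar z\in\mathcal C, \tag{1.2}
$$

where

$$
\Phi(a,b)=a^Tb+4\kappa\sum_{i=1}^n\max(a_ib_i,0).
$$

The case $\kappa=0$ is monotonicity. We call $F$ *subanalytic* if its restriction to every compact box in $\mathcal C$ has a subanalytic graph. Real analytic maps and semialgebraic maps have this property. The following problems all lead to a monotone subanalytic $F$.

1. Linear programs in standard form, with $A\in\mathbf R^{m\times n}$ of rank $m$. Here $F(x,\lambda)=(c-A^T\lambda,\;Ax-b)$.

2. Convex programs $\min\{f(\lambda):h(\lambda)\le0\}$ with real analytic data. Here $F(x,\lambda)=(-h(\lambda),\;\nabla f(\lambda)+\nabla h(\lambda)x)$.

3. Complementarity problems for a multivalued maximally monotone operator $T$ with subanalytic graph. Let $G=(I+T)^{-1}$ and
$$F(x,\lambda)=(\lambda+x-2G(\lambda),\;G(\lambda)-x).$$
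Then $F(x,\lambda)=(y,0)$ means that $y\in T(x)$ and $\lambda=x+y$. Since $G$ is firmly nonexpansive, $F$ is Lipschitz and $(z-\bar z)^T(F(z)-F(\bar z))\ge\|x-\bar x-G(\lambda)+G(\bar\lambda)\|^2$.

Let $\partial F(z)$ be the set of limits of Jacobians $F'(z^j)$ with $z^j\to z$. For a $C^1$ map its only element is $F'(z)$. The methods we consider fit the following scheme.

**ALGORITHM 1 (GENERIC PRIMAL-DUAL METHOD).** *Start from $w^0$ with $(x^0,y^0)>0$. For $k=0,1,\dots$:*

1. *Select $\sigma^k\in[0,1]$ and $V^k\in\partial F(z^k)$.*
2. *With $(w,\sigma,V)=(w^k,\sigma^k,V^k)$, find a solution $\Delta w^k$ of*
$$
(\Delta y,0)-V\Delta z=-r,\qquad Y\Delta x+X\Delta y=\sigma\frac gn\,e-XYe. \tag{1.3}
$$
3. *Form, by any rule, a point $w^{k+1}$ with $(x^{k+1},y^{k+1})>0$.*

Step 3 allows damped steps, curved steps and corrector steps.

Two results are central to the study of indicators by El-Bakry, Tapia and Zhang [8]. Their Theorem 2.2 concerns the solutions of maximal support of a monotone complementarity problem. Their Proposition 6.2 shows that the Tapia indicators find this support in linear programming. It assumes feasible iterates, $g^k\to0$, $\min(X^kY^ke)\ge\gamma g^k$, $\sigma^k\to0$, and a step fraction tending to one.

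We carry the second result to all subanalytic problems (1.1) that satisfy (1.2), allowing $r^k=O(g^k)$ and assuming that $w^k$ and $\Delta\lambda^k$ are bounded. The indicators still converge. Their limit determines the maximal support, and also the exact order at which every variable vanishes.

Section 2 attaches a vector of exponents to the problem. It also shows that Theorem 2.2 of [8] needs an extra hypothesis. Section 3 recalls the indicators and earlier work on them. The main theorem is proved in Section 4. Section 5 treats the behavior of the indicators far from a solution, and Section 6 contains concluding remarks.

## 2. Structure of the Solution Set

Let $B$ be the set of indices $i$ such that $x_i>0$ in some solution of (1.1). Let $N$ be the set of $i$ such that $y_i>0$ in some solution, and let $J$ contain the remaining indices. The *zero variables* are the $x_i$ with $i\in N\cup J$. A solution is *maximal* if the support of $(x,y)$ is not properly contained in that of another solution. If some solution has $x_B>0$ and $y_N>0$, then the maximal solutions are exactly those with this property.

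We need some facts about globally subanalytic sets and maps, which we call *definable*. They include semialgebraic sets and bounded subanalytic subsets of Euclidean space. For (D1)–(D4) see van den Dries [6, 7]. Fact (D5) is Theorem 5.8 of Davis, Drusvyatskiy, Kakade and Lee [3].

- **(D1)** A set described by a first-order formula involving definable sets and real constants is definable.
- **(D2)** A definable subset of $\mathbf R$ is a finite union of points and intervals.
- **(D3)** A definable family of nonempty sets has a definable selection. A semialgebraic family has a semialgebraic one.
- **(D4)** For small $t>0$, a definable function $f(t)$ is either zero or a convergent Puiseux series with leading term $ct^a$, where $c\ne0$ and $a$ is rational. In the second case $tf'/f\to a$ as $t\downarrow0$. In particular, if $f$ is bounded, then it has a limit and $tf'\to0$. If that limit is zero, then $f=O(t^\delta)$ for some $\delta>0$.
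- **(D5)** Let $f$ be a real-valued, locally Lipschitz, definable function and $z(t)$ an absolutely continuous curve. For almost every $t$, we have $(f\circ z)'(t)=\zeta^Tz'(t)$ for every Clarke subgradient $\zeta$ of $f$ at $z(t)$.

Put $\hat\kappa=1+4\kappa$. The Cauchy–Schwarz inequality gives

$$
|\Phi(a,b)-\Phi(a,b')|\le\hat\kappa\,\|a\|\,\|b-b'\|. \tag{2.1}
$$

The following lemma is a version with residuals of a standard inequality; compare Güler and Ye [12].

**LEMMA 2.1.** *If $(x,y)\ge0$ and $(\bar x,\bar y)\ge0$, then*

$$
x^T\bar y+\bar x^Ty\le\hat\kappa\,\big(g+\bar g+\|r-\bar r\|\,\|z-\bar z\|\big).
$$

*Proof.* We have $F(z)-F(\bar z)=(y-\bar y,0)-(r-\bar r)$. Hence (1.2) and (2.1) give

$$
\Phi\big(z-\bar z,(y-\bar y,0)\big)\ge-\hat\kappa\|r-\bar r\|\,\|z-\bar z\|.
$$

Since $(x_i-\bar x_i)(y_i-\bar y_i)\le x_iy_i+\bar x_i\bar y_i$, the left side is at most $\hat\kappa(g+\bar g)-x^T\bar y-\bar x^Ty$. □

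For $\gamma,R>0$ define the wide neighborhood

$$
\mathcal W(\gamma,R)=\{w:\ (x,y)>0,\ \ XYe\ge\gamma ge,\ \ \|r\|\le Rg,\ \ \|w\|\le R\}.
$$

We write $a\asymp b$ when $a/b$ stays between two positive constants.

**THEOREM 2.2.** *Assume that $F$ is subanalytic and that some $\mathcal W(\gamma_0,R_0)$ contains points of arbitrarily small gap. Then there is a unique rational vector $q\in[0,1]^n$ with the following properties.*

1. *For every $R$ there are $C,t_0>0$ such that, whenever $(x,y)\ge0$, $\|w\|\le R$, $0<t<t_0$ and $\max(g,\|r\|)\le t$,*
$$x_i\le Ct^{q_i},\qquad y_i\le Ct^{1-q_i}.$$
2. *For every $\gamma$ and $R$, uniformly over the points of $\mathcal W(\gamma,R)$ with sufficiently small gap,*
$$x_i\asymp g^{q_i},\qquad y_i\asymp g^{1-q_i}.$$
3. *$B=\{i:q_i=0\}$, $N=\{i:q_i=1\}$ and $J=\{i:0<q_i<1\}$. Every limit point of a sequence in $\mathcal W(\gamma,R)$ with $g\to0$ is a maximal solution.*

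*Proof.* The gaps of the points of $\mathcal W(\gamma_0,R_0)$ form a definable set that accumulates at zero. By (D2) and (D3) there is a definable curve $\bar w(t)$ in this neighborhood whose gap is $t$, for all small $t>0$. By (D4), $\bar x_i(t)\asymp t^{q_i}$ for some rational $q_i$. Since $\gamma_0t\le\bar x_i\bar y_i\le t$, we get $\bar y_i(t)\asymp t^{1-q_i}$. The curve is bounded, so $0\le q_i\le1$.

For $w$ and $t$ as in part 1, Lemma 2.1 gives

$$
x^T\bar y(t)+\bar x(t)^Ty\le\hat\kappa\,\big(2+(1+R_0)(R+R_0)\big)\,t.
$$

All terms on the left are nonnegative, and part 1 follows.

Taking $t=\max(1,R)\,g$ gives the upper bounds in part 2. The lower bounds then follow from $x_iy_i\ge\gamma g$. Part 2 determines $q$ uniquely.

A solution satisfies the hypotheses of part 1 for all small $t$. So $q_i>0$ implies $i\notin B$, and $q_i<1$ implies $i\notin N$. Conversely, a sequence in $\mathcal W(\gamma,R)$ with $g\to0$ has limit points, and they are solutions. By part 2, each has $x_i>0$ when $q_i=0$ and $y_i>0$ when $q_i=1$. This proves part 3. □

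Thus $q_i$ and $1-q_i$ are the best Hölder exponents of $x_i$ and $y_i$ over approximate solutions in a large ball. Centered points attain all these exponents at once.

Theorem 2.2 of [8] states that, for any maximally monotone operator, the maximal solutions form the relative interior of the solution set. One inclusion fails in that generality. For $n=1$, $m=0$ and $F(x)=\max(x-1,0)^2$, the solution set is $[0,1]\times\{0\}$, and its endpoint $(1,0)$ is maximal. The linear programming case in [8] is unaffected. Standard arguments restore the conclusion for analytic maps.

**PROPOSITION 2.3.** *Assume that $F$ is monotone and that the set $\mathcal S$ of $z$-components of solutions is nonempty. Then $\mathcal S$ is convex, and every point of its relative interior $\operatorname{ri}\mathcal S$ gives a maximal solution. If $F$ is real analytic near $\mathcal C$, every maximal solution arises in this way.*

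*Proof.* Let $w_s$, $0\le s\le1$, be the segment joining two solutions. Lemma 2.1 gives $x_s^Ty_s=0$ and $B\cap N=\emptyset$. For $a\in\mathcal C$, the function $(z_s-a)^T((y_s,0)-F(a))$ is therefore affine in $s$. It is nonnegative at both ends, and hence on $[0,1]$.

Take $a=z_s+\epsilon d$ and let $\epsilon\downarrow0$. This gives $d^T(F(z_s)-(y_s,0))\ge0$ for every feasible direction $d$ of $\mathcal C$ at $z_s$. So $F(z_s)=(\tilde y,0)$ with $\tilde y\ge y_s$ and $x_s^T\tilde y=0$. Thus $\mathcal S$ is convex, and $F_1,\dots,F_n$ are concave on it. A nonnegative concave function that vanishes at a relative interior point vanishes identically. Hence $x_B>0$ and $y_N>0$ on $\operatorname{ri}\mathcal S$.

Now let $F$ be analytic. The components $F_i$ with $i\notin N$, including the last $m$, vanish on $\mathcal S$. By analytic continuation along segments from $\operatorname{ri}\mathcal S$, they vanish on $\mathcal C\cap\operatorname{aff}\mathcal S$. Also $x_i=0$ on $\operatorname{aff}\mathcal S$ for $i\notin B$. At a maximal solution the remaining inequalities $x_B>0$ and $F_N>0$ are strict. So all nearby points of $\operatorname{aff}\mathcal S$ belong to $\mathcal S$. □

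## 3. The Tapia Indicators: Definition and History

Tapia [21] proposed comparing each variable with its value after a full Newton step. In the notation of (1.3), his primal and dual indicators are

$$
I_p=X^{-1}(x+\Delta x),\qquad I_d=e-Y^{-1}(y+\Delta y). \tag{3.1}
$$

For linear programming, El-Bakry, Tapia and Zhang [8] obtained the limits 1 on $B$ and 0 on $N$. Their proof uses the theorem of Tapia, Zhang and Ye [22] that the Newton step tends to zero. They noted that the argument extends to nonlinear programs if one assumes, among other things, strict complementarity and a vanishing step.

Monteiro and Wright [16] treated monotone linear complementarity problems without strict complementarity and found the limit $1/2$ on $J$. Sturm [20] proved error bounds for three indicators of this type by studying derivatives of weighted central paths. Potra and Sheng [17] used estimates of the partition for $P_*(\kappa)$ matrices. These are the closest results we know, and in all of them $F$ is affine.

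For nonlinear monotone problems, the step estimates of Wright and Ralph [23] and Ralph and Wright [18] use strict complementarity together with a nonsingularity or second-order condition. Other identification techniques are due to Facchinei, Fischer and Kanzow [9, 10], to Yamashita, Dan and Fukushima [24], and to Díaz, Izquierdo Lehmann, Lu and Yang [5]. They allow degenerate solutions and rest on error bounds, and they do not describe the limit of the Newton step.

The use of definability to study a central path is well established; see Graña Drummond and Peterzil [11]. In semidefinite programming, Basu and Mohammad-Nezhad [2] study Puiseux expansions of the path. Sremac, Woerdeman and Wolkowicz [19] use quotients of eigenvalues along it to bound the optimal rank.

An expansion along each weighted path does not control a sequence whose weights $XYe/g$ change from one iteration to the next. In the recent higher-order method of Mohammad-Nezhad, Sampourmahani and Terlaky [15], for instance, uniformity in the weights is a separate hypothesis. For the step (1.3) we prove the uniformity that we need. We do so by following a definable curve of worst cases, a device from Kurdyka's work on gradient inequalities [14].

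## 4. Limits of the Tapia Indicators

We begin with a stability estimate of a familiar kind for the scaled Newton system.

**LEMMA 4.1.** *Let $(x,y)>0$, $XYe\ge\gamma ge$ and $V\in\partial F(z)$. Suppose that $d=(d_x,d_\lambda)$ and $d_y$ satisfy*

$$
(d_y,0)-Vd=g\,p,\qquad Yd_x+Xd_y=g\,s.
$$

*Then $U=\|(X^{-1}d_x,\,Y^{-1}d_y)\|$ satisfies*

$$
U^2\le\frac{1+2\kappa}{\gamma^2}\|s\|^2+\frac{2\hat\kappa}{\gamma}\|p\|\,\|d\|.
$$

*Proof.* Difference quotients in (1.2) show that $\Phi(d,F'(\tilde z)d)\ge0$ at each interior point $\tilde z$ of $\mathcal C$ where $F$ is differentiable. Passing to the limit gives $\Phi(d,Vd)\ge0$.

Put $u=X^{-1}d_x$, $v=Y^{-1}d_y$ and $\omega=XYe/g$. Then $\omega_i(u_i+v_i)=s_i$, so

$$
\omega_iu_iv_i\le\frac{s_i^2}{4\omega_i}\le\frac{s_i^2}{4\gamma}.
$$

By (2.1),

$$
0\le\frac{\Phi(d,Vd)}g\le\sum_i\omega_iu_iv_i+\frac\kappa\gamma\|s\|^2+\hat\kappa\|p\|\,\|d\|.
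$$

Therefore

$$
\gamma U^2\le\sum_i\omega_i(u_i^2+v_i^2)=\sum_i\frac{s_i^2}{\omega_i}-2\sum_i\omega_iu_iv_i\le\frac{1+2\kappa}\gamma\|s\|^2+2\hat\kappa\|p\|\,\|d\|.\qquad\square
$$

With $q$ from Theorem 2.2, define the joint error of the two indicators and a constant:

$$
E=\big\|\big(I_p-(e-q),\;I_d-(e-q)\big)\big\|,\qquad K=\frac1\gamma\sqrt{\frac{1+2\kappa}n}.
$$

The following theorem is our main result.

**THEOREM 4.2.** *Let $F$ be subanalytic and satisfy (1.2), and let $\{w^k\}$ be generated by Algorithm 1. Assume that*

1. *$g^k\to0$ and $\|r^k\|=O(g^k)$.*
2. *$\min(X^kY^ke)\ge\gamma g^k$ for all $k$ and some $\gamma>0$.*
3. *The sequences $\{w^k\}$ and $\{\Delta\lambda^k\}$ are bounded.*

*Then Theorem 2.2 applies, and there are $C,\delta>0$ such that, for all $k$,*

$$
\sqrt{n/2}\;\sigma^k\le E^k\le K\sigma^k+C\,(g^k)^\delta. \tag{4.1}
$$

*In particular, $E^k\to0$ if and only if $\sigma^k\to0$. In that case*

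$$
\lim_{k\to\infty}I^k_{p,i}=\lim_{k\to\infty}I^k_{d,i}=
\begin{cases}
1&\text{if } i\in B,\\
0&\text{if } i\in N,\\
1-q_i\in(0,1)&\text{if } i\in J.
\end{cases}
$$

*Proof.* Choose $R$ so that $w^k\in\mathcal W(\gamma,R)$ and $\|\Delta\lambda^k\|\le R$ for all $k$. The hypothesis of Theorem 2.2 then holds.

The second equation of (1.3) gives $I_p-I_d=\sigma(g/n)(XY)^{-1}e$. By the inequality between arithmetic and harmonic means, the components of this vector sum to at least $\sigma n$. Hence $\sqrt2\,E\ge\|I_p-I_d\|\ge\sigma\sqrt n$, which is the lower bound.

For the upper bound, let $\mathcal A$ be the set of all tuples $a=(w,\sigma,V,\Delta w)$ that satisfy (1.3) and

$$
w\in\mathcal W(\gamma,R),\qquad\sigma\in[0,1],\qquad V\in\partial F(z),\qquad\|\Delta\lambda\|\le R.
$$

Each such $z$ is interior to the box $Q=[0,R+1]^n\times[-R-1,R+1]^m$, on which $F$ is definable. By (D1), $\mathcal A$ is definable. So are the functions

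$$
\psi(a)=\min\{1,\max\{0,E-K\sigma\}\},\qquad\Psi(t)=\sup\{\psi(a):a\in\mathcal A,\ g=t\},
$$

where the supremum of the empty set is taken to be zero.

It suffices to prove that $\Psi(t)\to0$ as $t\downarrow0$. Indeed, (D4) then gives $\Psi(t)=O(t^\delta)$. This yields (4.1) for large $k$, and hence for all $k$ after increasing $C$.

Suppose that $\Psi$ does not tend to zero. By (D4) there is an $\epsilon>0$ with $\Psi(t)>\epsilon$ for all small $t$. By (D3) there is a definable curve $a(t)\in\mathcal A$ with gap $t$ and

$$
\psi(a(t))>\epsilon. \tag{4.2}
$$

We show that along this curve the Newton step nearly equals $-tw'(t)$ in the scaled norm, apart from the centering term.

Theorem 2.2 gives $x_i(t)\asymp t^{q_i}$ and $y_i(t)\asymp t^{1-q_i}$. The functions $\omega=XYe/t$, $r/t$ and $\lambda$ are bounded and definable. So (D4) gives, as $t\downarrow0$,

$$
tX^{-1}x'\to q,\qquad tY^{-1}y'\to e-q, \tag{4.3}
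$$

$$
t\omega'\to0,\qquad t(r/t)'\to0,\qquad t\lambda'\to0. \tag{4.4}
$$

Each row of $V(t)$ is a Clarke subgradient of the corresponding component of $F$. Apply (D5) to these components, extended outside $Q$ by composing with the projection onto $Q$. We obtain $r'=(y',0)-Vz'$ for almost every $t$. From now on $t$ is restricted to these values.

Differentiating $XYe=t\omega$ gives $Yx'+Xy'=\omega+t\omega'$. Set

$$
d=\Delta z+tz',\qquad d_y=\Delta y+ty'.
$$

Adding $t$ times the two differentiated identities to (1.3), we find

$$
(d_y,0)-Vd=tr'-r=t\,p,\qquad Yd_x+Xd_y=t\,s, \tag{4.5}
$$

where

$$
p=t(r/t)',\qquad s=\frac\sigma n\,e+t\omega'.
$$

Let $U=\|(X^{-1}d_x,Y^{-1}d_y)\|$. For small $t$,

$$
\|d\|\le RU+R+\|t\lambda'\|\le(R+1)(U+1).
$$

Lemma 4.1 now gives $U^2\le b_1^2+b_2(U+1)$, where by (4.4)

$$
b_1=\frac{\sqrt{1+2\kappa}}\gamma\|s\|\le K\sigma+o(1),\qquad b_2=\frac{2\hat\kappa(R+1)}\gamma\|p\|=o(1).
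$$

Solving the quadratic inequality gives

$$
U\le b_1+b_2+\sqrt{b_2}\le K\sigma+o(1).
$$

Finally, (3.1) and (4.3) show that

$$
X^{-1}d_x=I_p-(e-q)+o(1),\qquad Y^{-1}d_y=-\big(I_d-(e-q)\big)+o(1).
$$

Hence $E\le K\sigma+o(1)$ along a set of values of $t$ that accumulates at zero. This contradicts (4.2). □

Assumption 3 follows from the usual conditions on the problem.

**PROPOSITION 4.3.** *Let Assumptions 1 and 2 of Theorem 4.2 hold.*

1. *Suppose that some $\bar w$ has $(\bar x,\bar y)>0$ and $\bar r=0$. If $\{\lambda^k\}$ is bounded, or if every $r^k$ is zero, then $\{(x^k,y^k)\}$ is bounded. In particular, Assumption 3 holds when $m=0$.*
2. *Suppose that $\{w^k\}$ is bounded and that, at every solution, the last $m$ columns of every $V\in\partial F(z)$ are linearly independent. Then $\{\Delta\lambda^k\}$ is bounded.*

*Proof.* Under either alternative in part 1, Lemma 2.1 gives $\bar y^Tx^k+\bar x^Ty^k\le O(1)+o(1)\|x^k\|$. Since $(\bar x,\bar y)>0$, part 1 follows.

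In part 2, the sequence $(z^k,V^k)$ is bounded. Each of its limit points $(z,V)$ comes from a solution and has $V\in\partial F(z)$. The first equation of (1.3) therefore gives

$$
\|\Delta\lambda^k\|=O\big(\|\Delta x^k\|+\|\Delta y^k\|+\|r^k\|\big).
$$

Apply Lemma 4.1 to the Newton step itself, with the bounded vectors $p=-r/g$ and $s=(\sigma/n)e-XYe/g$. The last estimate gives $\|\Delta z^k\|=O(1+U)$, so $U^2=O(1+U)$. Thus $U$ is bounded, and so is $\Delta\lambda^k$. □

**Remarks:**

1. Theorem 4.2 contains Proposition 6.2 of [8]. In that setting Assumption 3 follows from Proposition 4.3 and the rank of $A$, and the Goldman–Tucker theorem gives $J=\emptyset$. The smallest component of $(X^{-1}\Delta x,Y^{-1}\Delta y)$ then tends to $-1$. So the step lengths used in [8] tend to one, and the damped quotients have the same limits as (3.1).

2. The rank condition of Proposition 4.3 always holds for the multivalued problems of Section 1. The last columns of $V$ consist of the blocks $I-2H$ and $H$, with $H\in\partial G(\lambda)$, and these blocks have no common nonzero null vector.

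3. Let $\sigma^k\to0$ in Theorem 4.2. Then all limits are 0 or 1 exactly when a strictly complementary solution exists. Moreover $\Delta x_i^k=x_i^k(-q_i+o(1))\to0$, and likewise $\Delta y^k\to0$. The vanishing of the step, which [8] lists as a hypothesis for nonlinear problems, is here a conclusion.

4. If $\sigma^k=O((g^k)^\xi)$ for some $\xi>0$, then $q$ is recovered exactly for all large $k$. Take the fraction of least denominator within $1/|\ln g^k|$ of $I^k_{p,i}$. By (4.1) this interval eventually contains $1-q_i$, and it is eventually too short to contain another fraction of equal or smaller denominator. Logarithmic thresholds were used in [9]. Since Step 3 is arbitrary, the indicators may always be computed from the predictor step, for which $\sigma=0$.

5. The existence of a Q-rate for the Tapia indicators is left open in Section 7 of [8]. If $\sigma^k\asymp(g^k)^\xi$ with $0<\xi\le\delta$, then (4.1) gives $E^k\asymp(g^k)^\xi$. The joint error then has every Q-order that the gap has.

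6. Limits other than $0$, $1/2$ and $1$ occur. For $n=1$, $m=0$ and $F(x)=x^j$, with $j$ a positive integer, we have $q=1/(j+1)$. The indicators tend to $j/(j+1)$.

7. Smoothness cannot replace subanalyticity. The function
$$F(x)=\int_1^x\exp\!\big(-(s-1)^{-2}\big)\,\sin^2\!\big((s-1)^{-1}\big)\,ds$$
is $C^\infty$ and strictly increasing. The unique solution $(1,0)$ is strictly complementary. The points $x^k=1+1/((k+1)\pi)$, $y^k=F(x^k)$ satisfy Assumptions 1–3. But $F'(x^k)=0$, so with $\sigma^k=0$ both indicators equal zero for every $k$.

8. The bound $r^k=O(g^k)$ cannot be weakened to $r^k\to0$. For $F(x)=x$, $(x,y)=(t^2,t)$ and $\sigma=0$, we get $I_p=y/(x+y)\to1$ as $t\downarrow0$, although $x$ is a zero variable.

## 5. Global Behavior

El-Bakry, Tapia and Zhang [8, Section 7] point out that an indicator is most useful far from a solution, and that they lack a measure of its behavior there. We use the number of iterations at which it is inaccurate. In this section we assume that, for all $k$,

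$$
r^k=0,\qquad\min(X^kY^ke)\ge\gamma g^k,\qquad g^{k+1}\le\theta g^k, \tag{5.1}
$$

where $\gamma>0$ and $0<\theta<1$.

Let $w^*$ be a solution. Let $w$ be any point with $(x,y)>0$, $r=0$, $XYe\ge\gamma ge$ and $g\le g^0$. Lemma 2.1 gives

$$
x_i^*y_i\le\hat\kappa g\le\frac{\hat\kappa}{\gamma}\,x_iy_i,\qquad x_iy_i^0\le2\hat\kappa g^0\le\frac{2\hat\kappa}{\gamma}\,x_i^0y_i^0.
$$

The same holds with $x$ and $y$ exchanged. Hence

$$
\frac\gamma{\hat\kappa}x_i^*\le x_i\le\frac{2\hat\kappa}\gamma x_i^0,\qquad\frac\gamma{\hat\kappa}y_i^*\le y_i\le\frac{2\hat\kappa}\gamma y_i^0. \tag{5.2}
$$

### 5.1. Linear Programming

Here $\kappa=0$, and $q$ is the characteristic vector of $N$. The proof below adapts an idea of Allamigeon, Dadush, Loho, Natura and Végh [1], who track singular values of this kind along polarized segments of the central path.

**THEOREM 5.1.** *Let Algorithm 1 be applied to a linear program, and assume (5.1). For a strictly complementary solution $w^*$, put*

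$$
\rho=\max\Big\{\max_{i\in B}\frac{x_i^0}{x_i^*},\ \max_{i\in N}\frac{y_i^0}{y_i^*}\Big\}.
$$

*Then, for $0<\eta\le1$, the number of iterations with $E^k>\eta+K\sigma^k$ is at most*

$$
\min(m,n-m)\left(1+\frac{\ln\big(16\rho^2\gamma^{-10}\eta^{-4}\big)}{\ln(1/\theta)}\right).
$$

*Proof.* Fix such an iteration and drop the index $k$. By Lemma 4.1 with $p=0$, replacing $\sigma$ by zero changes $(I_p,I_d)$ by at most $K\sigma$. So the step with $\sigma=0$ has $E>\eta$, and we work with that step.

Let $D=(XY^{-1})^{1/2}$ and $v=(XY)^{1/2}e$. Let $P$ be the orthogonal projection onto $D^{-1}\ker A$. Then $D^{-1}\Delta x=-Pv$ and $I_p=I_d$. We pad subvectors with zeros and put

$$
h=Pv-v_N=Pv_B-(I-P)v_N.
$$

Then $E^2=2\sum_ih_i^2/v_i^2\le2\|h\|^2/(\gamma g)$.

Define $\xi_i=v_i(x_i^*/x_i-1)$ for $i\in B$ and $\xi_i=v_i(y_i^*/y_i-1)$ for $i\in N$. By (5.2), $\|\xi\|\le\|v\|/\gamma$. The vector $v_B-\xi_N=D(y-y^*)$ lies in the null space of $P$, and $v_N-\xi_B=D^{-1}(x-x^*)$ lies in its range. Writing $P_{NB}$ for the off-diagonal block of $P$, we obtain

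$$
\|h\|^2=v_B^TPv_B+v_N^T(I-P)v_N=v_B^TP\xi_N-v_N^TP\xi_B\le\|P_{NB}\|\,\frac g\gamma .
$$

Therefore $\|P_{NB}\|>\epsilon$, where $\epsilon=\gamma^2\eta^2/2$.

Write $P=ZZ^T$, where $Z$ has orthonormal columns and row blocks $Z_B$ and $Z_N$. Let $\nu_1\le\dots\le\nu_{n-m}$ be the eigenvalues of $Z_N^TZ_N=I-Z_B^TZ_B$. The nonzero squared singular values of $P_{NB}=Z_NZ_B^T$ are the nonzero numbers $\nu_j(1-\nu_j)$. Put $\pi_j(w)=\nu_j/(1-\nu_j)\in[0,\infty]$. Since $\nu_j(1-\nu_j)\le\min(\pi_j,1/\pi_j)$, some $j$ satisfies

$$
\epsilon^2<\pi_j(w)<\epsilon^{-2}. \tag{5.3}
$$

By the Courant–Fischer theorem,

$$
\pi_j(w)=\min_{\substack{\mathcal L\subseteq\ker A\\ \dim\mathcal L=j}}\ \max_{0\ne d\in\mathcal L}\ \frac{\sum_{i\in N}(y_i/x_i)d_i^2}{\sum_{i\in B}(y_i/x_i)d_i^2}.
$$

For $i\in N$, centrality and (5.2) give

$$
\frac{y_i/x_i}{y_i^0/x_i^0}=\Big(\frac{y_i}{y_i^0}\Big)^2\frac{x_i^0y_i^0}{x_iy_i}\ \in\ \frac{g^0}g\Big[\frac{\gamma^3}{\rho^2},\ \frac4{\gamma^3}\Big].
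$$

For $i\in B$, the reciprocal of the quotient on the left lies in the same interval. Thus

$$
\frac{\gamma^6}{\rho^4}\Big(\frac{g^0}g\Big)^2\pi_j(w^0)\le\pi_j(w)\le\frac{16}{\gamma^6}\Big(\frac{g^0}g\Big)^2\pi_j(w^0).
$$

So (5.3) forces $0<\pi_j(w^0)<\infty$. It also confines $g$ to an interval that depends on $j$ but not on the iteration, and whose endpoints have ratio

$$
\Lambda=4\rho^2\gamma^{-6}\epsilon^{-2}=16\rho^2\gamma^{-10}\eta^{-4}.
$$

Such an interval contains at most $1+\ln\Lambda/\ln(1/\theta)$ of the gaps $g^k$.

The number of indices $j$ with $0<\pi_j(w^0)<\infty$ is the rank of $P_{NB}$ at $w^0$. Since $P_{NB}=-(I-P)_{NB}$, this rank is at most $\min(m,n-m)$. □

The bound is scale independent and involves no condition number of $A$. Its growth like $m\ln\rho$ cannot be improved. For $0<b\le1/16$ and $M>0$, consider

$$
\text{minimize } x_2+x_4\quad\text{subject to}\quad x_1-Mx_2+Mx_4=b,\quad x_1+x_3=1,\quad x\ge0.
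$$

The solution is $x^*=(b,0,1-b,0)$, $y^*=(0,1,0,1)$. On the central path $XYe=\mu e$ we have $y_2=1-s$ and $y_4=1+s$, where

$$
s=M\mu\,\frac{1-2x_1}{x_1(1-x_1)},\qquad x_1-b=M\mu\,\frac{2s}{1-s^2}.
$$

These equations force $0<s<1$ and $b<x_1<1/2$. Hence $\rho\le1/(2b)$ for every central starting point. Also $x_1\to b$ as $\mu\to0$, and $x_1\to1/2$ as $\mu\to\infty$. For $\sigma=0$, logarithmic differentiation gives

$$
1-I_{p,1}=\frac{d\ln x_1}{d\ln\mu}=\frac{1+a_0}{a_1+a_0a_2},
$$

where

$$
a_0=\frac{1+s^2}{1-s^2},\qquad a_1=\frac{x_1}{x_1-b},\qquad a_2=1+\frac{x_1}{(1-2x_1)(1-x_1)}.
$$

While $2b\le x_1\le1/4$, both $a_1$ and $a_2$ lie in $[1,2]$, so this derivative lies in $[1/2,1]$. The positive variable $x_1$ therefore has indicator at most $1/2$ on an interval of values of $\mu$ whose endpoints have ratio at least $1/(8b)$. Changing $M$ rescales the interval.

Now take the direct sum of $m/2$ copies, with the values of $M$ chosen so that these intervals are disjoint subsets of $(0,1]$. At the central points with $\mu=2^{-k}$, some indicator is off by at least $1/2$ for at least $(m/2)\lfloor\log_2(\rho/4)\rfloor$ values of $k$.

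### 5.2. Polynomial Problems

For polynomial maps, the argument of Section 4 bounds the errors of each indicator with index in $B\cup N$. The bound depends on the coefficients of $F$ only through $\kappa$ and the ratio of the initial to the optimal value of the variable concerned. Bounds obtained from algebraic degree alone also appear in the work of Dedieu, Malajovich and Shub [4] on the curvature of the central path.

**THEOREM 5.2.** *For all $n$, $m$ and $\ell$ there is an integer $L$ with the following property. Let $F$ be a polynomial map of degree at most $\ell$ that satisfies (1.2), and assume (5.1). Let $\eta>0$, and let $w^*$ be a solution with $x_i^*>0$. Then the number of iterations with $|I^k_{p,i}-1|>\eta+K\sigma^k$ is at most*

$$
L\left(1+\frac{H_i}{\eta\ln(1/\theta)}\right),\qquad\text{where}\quad H_i=\frac{n\sqrt{1+2\kappa}}\gamma+\ln\frac{2\hat\kappa^2x_i^0}{\gamma^2x_i^*}.
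$$

*If instead $y_i^*>0$, the same bound with $y$ in place of $x$ holds for the iterations with $|I^k_{d,i}|>\eta+K\sigma^k$.*

*Proof.* Collect the coefficients of $F$ and the numbers $\gamma,K,\eta,g^0$ in a parameter vector $\beta$. Let $\mathcal A_\beta$ be the set of $(w,\sigma,\Delta w)$ that satisfy (1.3) with $V=F'(z)$ and

$$
(x,y)>0,\quad r=0,\quad XYe\ge\gamma ge,\quad g\le g^0,\quad\sigma\in[0,1],\quad|\Delta x_i/x_i|>\eta+K\sigma.
$$

Let $\Gamma_\beta$ be the set of gaps of its elements. These sets form a single semialgebraic family, determined by $n$, $m$, $\ell$ and $i$. By (D3) we can select an element of $\mathcal A_\beta$ with gap $t\in\Gamma_\beta$, semialgebraically in $(\beta,t)$.

We use the uniform form of the monotonicity theorem [7, Chapters 3 and 7]. In a semialgebraic family of functions of one variable, each domain splits into a uniformly bounded number of points and open intervals, on which the function is $C^1$ and monotone. So $\Gamma_\beta$ splits into at most $L$ points and intervals, with $L$ independent of $\beta$, such that all components of $w(t)$ and of $\omega(t)=XYe/t$ are $C^1$ and monotone on each interval.

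On such an interval, (4.5) holds with $p=0$. Lemma 4.1 gives

$$
\Big|\frac{\Delta x_i}{x_i}+\frac{tx_i'}{x_i}\Big|\le K\sigma+\frac{\sqrt{1+2\kappa}}\gamma\,t\|\omega'\|_1,
$$

and hence

$$
\frac\eta t<\Big|\frac{x_i'}{x_i}\Big|+\frac{\sqrt{1+2\kappa}}\gamma\|\omega'\|_1.
$$

Integrate over the interval. By monotonicity, (5.2) and $0<\omega_j\le1$, the integral of the right side is at most $H_i$. The interval therefore has logarithmic length at most $H_i/\eta$. It contains at most $1+H_i/(\eta\ln(1/\theta))$ of the gaps $g^k$.

Every iteration to be counted has $g^k\in\Gamma_\beta$, so the bound follows. The proof for $y_i$ is the same. Finally, take the largest $L$ over these $2n$ cases. □

A small optimal value therefore does not by itself mislead the Tapia indicator. What enters the bound is how far the variable has to fall. This agrees with the behavior reported for problem WOOD1P in [8].

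## 6. Concluding Remarks

Under the hypotheses of Theorem 4.2 with $\sigma^k\to0$, the Tapia indicators compute the exponents of Theorem 2.2. The limits 0 and 1 of linear programming and the limit $1/2$ of degenerate linear complementarity problems are special cases.

The results have limitations. Convergence of the gap and centrality are assumed, as they are in [8]. The constants $C$, $\delta$ and $L$ are not explicit. A limit on $J$ can be arbitrarily close to 1, so no fixed threshold determines the partition for all nonlinear problems. Theorems 5.1 and 5.2 count the misleading iterations but do not say when they occur. Explicit bounds on $\delta$ and $L$ in terms of the degree, and numerical tests on degenerate convex programs, are natural next steps.
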